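# On the number of discriminator outputs needed for a Nash equilibrium in moment-matching GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a moment-matching GAN trained on finitely many samples has a consistent Nash equilibrium. The generator is any smooth identifiable model with $p$ parameters, Gaussian or not, and the discriminator has $m$ outputs. For every discriminator architecture, we show that $m$ must exceed the number of negative eigenvalues of a random Hessian created by the sampling noise. For spectrally normalized discriminators, and more generally for strongly convex critic norms, we prove a converse. Under a curvature condition on the model, the least number of outputs for which a pure and global Nash equilibrium exists has an asymptotic mean between $p/2+1$ and $p/2+2$. For non-Gaussian stationary linear processes with bispectral features, there is a sharp transition at $m=p/2$. Gradient descent-ascent has a different threshold. Started near the true generator with a random orthonormal discriminator, it converges to a Nash equilibrium if $m>p$, and to a non-Nash equilibrium if $m\le p$.

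## 1 Introduction

A Generative Adversarial Network (GAN) estimates a distribution by letting a generator play against a discriminator. With infinite data and a correctly specified generator, the true distribution gives a Nash equilibrium (Goodfellow et al., 2014). With a misspecified generator there may be none (Farnia and Ozdaglar, 2020). General existence results relax the solution concept, to mixed or approximate equilibria (Arora et al., 2017) or to proximal equilibria (Farnia and Ozdaglar, 2020). In experiments, successful training often stops at a saddle point of the generator's loss (Berard et al., 2020).

Zhang (2022) showed that sampling noise alone can destroy the Nash equilibrium of a correctly specified model. For stationary Gaussian processes, that paper examines three families of quadratic discriminators, and obtains a consistent Nash equilibrium for the translation-invariant one. This equilibrium exists because the generator can match all the empirical moments exactly. The paper leaves open the non-Gaussian case, the general meaning of a balance between the two players, and the reason why training may converge to good non-Nash equilibria.

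We address these questions without requiring exact matching. The relevant balance is between the number $m$ of discriminator outputs and the number $p$ of generator parameters. Sampling noise gives the generator a random Hessian $H$ with a symmetric law. One output is needed to measure the residual error, and one more to block each negative direction of $H$. This count is necessary for every architecture (Theorem 1). It is also sufficient, up to a few outputs that exclude distant generators, for a class of families that includes spectral normalization (Theorem 2). The symmetry of $H$ then places the threshold at $p/2$ (Theorem 3).

For non-Gaussian stationary processes, Theorems 4 and 5 give the following picture. It holds for fixed $\delta\in(0,1/2)$, large $p$ and a sample size tending to infinity, outside an event of probability $e^{-cp^2}$.

| Number of outputs | Consistent Nash equilibrium | Limit of gradient descent-ascent |
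|---|---|---|
| $m\le(\frac12-\delta)p$ | does not exist | non-Nash, may be inconsistent |
| $(\frac12+\delta)p+4\le m<p$ | exists | non-Nash, may be inconsistent |
| $m=p$ | exists | consistent non-Nash |
| $m>p$ | exists | consistent Nash |

Several works have compared the sizes of the two players. Dai et al. (2021) study critics with many outputs through the discrepancy that they define. In our setting the discrepancy does not depend on $m$. With infinite data, Tong et al. (2020) prove local convergence of the generator when the discriminator is positive definite on the tangent space of the model, which requires $m\ge p$ in our notation. Fiez and Ratliff (2020, Proposition 5) show that stability of a regularized GAN requires at least $p/2$ discriminator *parameters*. That is a condition on the Jacobian of the dynamics, and it does not concern existence.

Section 2 sets up the game and defines $H$. Section 3 treats existence, Section 4 treats gradient descent-ascent, and Section 5 discusses limitations.

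**Notations:** We write $\Pi_E$ for the orthogonal projector onto $E$, $A^*$ for an adjoint or transpose, and $\|\cdot\|_F$ for the Frobenius norm. The numbers of negative and positive eigenvalues of a symmetric matrix $A$ are $\iota_-(A)$ and $\iota_+(A)$. Circular convolution on $\mathbb Z_d$ is $\star$, and $\widehat x$ is the discrete Fourier transform. Positive constants $c,C$ may change from line to line and do not depend on the sample size $n$.

## 2 Preliminaries

### 2.1 Moment matching GANs

Let $g_\alpha$, $\alpha\in\mathcal A\subset\mathbb R^p$, be a family of generators with latent variable $Z$. The data $X\in\mathbb R^d$ has the law of $g_{\bar\alpha}(Z)$. Let $\phi:\mathbb R^d\to\mathcal F$ be a feature map into a separable real Hilbert space. A discriminator is a function $W\phi$, where $W:\mathcal F\to\mathbb R^m$ is linear and bounded. A discriminator family $\mathcal B$ is a weakly compact set of such maps.

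This form covers deep networks with trainable hidden layers. For a smooth network with bounded inputs and a compact parameter set, take for $\mathcal F$ a Sobolev space of high order and for $\phi(x)$ the evaluation at $x$. The rows of $W$ are then the output functions of the network.

Let $\mathbb E_n$ denote the average over $n$ i.i.d. samples, with the samples of $X$ independent of those of $Z$. The generator minimizes, and the discriminator maximizes,
$$V_n(\alpha,W)=\|Wh_n(\alpha)\|^2,\qquad h_n(\alpha)=\mathbb E_n\phi(X)-\mathbb E_n\phi(g_\alpha(Z)).\tag{1}$$
This is the game of Zhang (2022). The *critic norm* of $\mathcal B$ is the continuous seminorm $N(y)=\max_{W\in\mathcal B}\|Wy\|$. Its dual ball is
$$K=\{w\in\mathcal F:\langle w,y\rangle\le N(y)\text{ for all }y\}.$$
By the Hahn–Banach theorem, every finite-dimensional subspace $S$ satisfies
$$\inf_{s\in S}N(y+s)=\max_{w\in K\cap S^\perp}\langle w,y\rangle.\tag{2}$$

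**Definition 1 (Complete family, round norm).** The complete family of $N$ with $m$ outputs is
$$\mathcal B_m=\{W:\mathcal F\to\mathbb R^m:\ \|Wy\|\le N(y)\text{ for all }y\}.$$
We call $N$ round if $N^2-\rho^2\|\cdot\|^2$ is convex for some $\rho>0$.

A round norm satisfies $N\ge\rho\|\cdot\|$, since a convex even function is minimal at zero. The main example is $N=\|\cdot\|$. In that case $N(h_n)$ is a maximum mean discrepancy, and $\mathcal B_m$ is defined by the spectral normalization $\|W\|_{\rm op}\le1$. Any critic norm becomes round after the perturbation $(N^2+\rho^2\|\cdot\|^2)^{1/2}$, however small $\rho$ is.

All the families $\mathcal B_m$ have critic norm $N$, so they define the same min-max estimator. Only their equilibria depend on $m$.

### 2.2 Regular generators

Put $h=\mathbb Eh_n$, so that $h(\bar\alpha)=0$, and define
$$J=Dh(\bar\alpha),\qquad T=\operatorname{range}J,\qquad Q(w)=\nabla^2_\alpha\langle w,h(\alpha)\rangle\big|_{\alpha=\bar\alpha}.$$
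The following assumption is in force throughout.

**Assumption 1.**

1. The set $\mathcal A$ is compact and contains $\bar\alpha$ in its interior. The map $\alpha\mapsto\phi(g_\alpha(Z))$ is $C^2$ on a closed ball containing $\mathcal A$, and its $C^2$ norm is square integrable.
2. $N(h(\alpha))>0$ for $\alpha\in\mathcal A\setminus\{\bar\alpha\}$, and $N(Jt)>0$ for $t\ne0$.
3. $\operatorname{Var}\langle w,\phi(X)\rangle\ge c\|Q(w)\|_F^2$ for all $w\in T^\perp$.

Condition 2 is identifiability. Finite symmetries of the parameterization are handled by restricting $\mathcal A$ to a fundamental domain. Condition 3 follows from the Cauchy–Schwarz inequality whenever the likelihood ratio of the model is twice differentiable in $L^2$.

By the central limit theorem, $\sqrt n\,h_n(\bar\alpha)$ converges in law to a centered Gaussian vector $\zeta$ with covariance $2\operatorname{Cov}\phi(X)$. The part of this noise that the generator cannot fit is $\xi=\Pi_{T^\perp}\zeta$. Let
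$$\sigma(y)=\max_{w\in K\cap T^\perp}\langle w,y\rangle.\tag{3}$$

**Lemma 1 (Limiting Hessian).** *Almost surely, all maximizers $w$ of (3) at $y=\xi$ give the same matrix $H=Q(w)$. The matrices $H$ and $-H$ have the same law. If $N$ is round and $Q(v)$ is invertible for some $v\in T^\perp$, then $H$ is almost surely invertible.*

Appendix A contains the proof. When $N=\|\cdot\|$ and $\xi\neq0$, we have $H=Q(\xi)/\|\xi\|$, a positive multiple of a Gaussian matrix.

### 2.3 Nash equilibrium and its consistency

**Definition 2 (Nash equilibrium).** A pair $(\alpha^\bullet,W^\bullet)\in\mathcal A\times\mathcal B$ is a Nash equilibrium if
$$V_n(\alpha^\bullet,W)\le V_n(\alpha^\bullet,W^\bullet)\le V_n(\alpha,W^\bullet)\qquad\text{for all }\alpha\in\mathcal A,\ W\in\mathcal B.$$
We denote by $\pi_n(\mathcal B)$ the probability that such a pair exists.

By compactness, the set of functions $h_n$ for which a Nash equilibrium exists is closed, so $\pi_n$ is well defined. At a Nash equilibrium,
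$$N(h_n(\alpha^\bullet))=\|W^\bullet h_n(\alpha^\bullet)\|\le\|W^\bullet h_n(\alpha)\|\le N(h_n(\alpha)).\tag{4}$$

The law of large numbers gives $h_n\to h$ in $C^2$. Our statements concern only the law of each $h_n$. By Skorokhod's representation theorem, we may therefore assume in all proofs that, almost surely,
$$h_n\to h\ \text{ in }C^2,\qquad\sqrt n\,h_n(\bar\alpha)\to\zeta\ \text{ in }\mathcal F.\tag{5}$$

**Lemma 2 (Consistency).** *Under (5), the following holds almost surely. Let $\alpha_n$ be any minimizer of $N(h_n)$ on $\mathcal A$, and put*
$$e_n=h_n(\alpha_n),\qquad\epsilon_n=N(e_n),\qquad J_n=Dh_n(\alpha_n).$$
*Then $\alpha_n-\bar\alpha=O(n^{-1/2})$ and $\sqrt n\,\epsilon_n\to\sigma(\xi)$. For large $n$ there is $w_n$ with*
$$w_n\in K,\qquad\langle w_n,e_n\rangle=\epsilon_n,\qquad J_n^*w_n=0.\tag{6}$$
*For any such choice, the weak limit points of $w_n$ maximize (3) at $\xi$, and $H_n:=\nabla^2\langle w_n,h_n\rangle(\alpha_n)\to H$.*

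**Proof.** We have $\epsilon_n\le N(h_n(\bar\alpha))=O(n^{-1/2})$. Uniform convergence and identifiability give $\alpha_n\to\bar\alpha$. Since $N$ is a norm on $T$, the expansion
$$e_n=h_n(\bar\alpha)+(J+o(1))(\alpha_n-\bar\alpha)$$
gives the rate.

For large $n$, the minimizer $\alpha_n$ is interior. The convex function $t\mapsto N(e_n+J_nt)$ then has nonnegative directional derivatives at zero, so it is minimal there. Now (2) provides $w_n$.

Every subsequence has a further subsequence along which $\sqrt n\,e_n\to\zeta+Jt$ for some $t$, and $w_n$ converges weakly to some $w\in K\cap T^\perp$. Along it,
$$\langle w,\xi\rangle=\lim\sqrt n\,\epsilon_n=N(\zeta+Jt)\ge\sigma(\xi).$$
Thus $w$ is a maximizer, equality holds, and $H_n\to Q(w)=H$. ∎

By (4) and Lemma 2, every Nash equilibrium is consistent at the rate $n^{-1/2}$. It remains to decide whether one exists.

## 3 Existence of consistent Nash equilibrium

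### 3.1 Arbitrary discriminator

**Non-existence of Nash equilibrium.** Our first result makes no assumption on the architecture or on the shape of $\mathcal B$.

**Theorem 1.** *Every discriminator family with $m$ outputs satisfies*
$$\limsup_{n\to\infty}\pi_n(\mathcal B)\le\mathbb P\big(\iota_-(H)\le m-1\big).$$
*If $\operatorname{rank}H\ge2m-1$ almost surely, this bound is at most $1/2$.*

**Proof.** Suppose that a Nash equilibrium $(\alpha_n,W_n)$ exists for infinitely many $n$. By (4), Lemma 2 applies to $\alpha_n$. If $\epsilon_n=0$, take $w_n=0$, so that $H_n=0$.

Otherwise take $w_n=W_n^*W_ne_n/\epsilon_n$. Since $\|W_ne_n\|=\epsilon_n$, this vector satisfies the first two conditions of (6). The point $\alpha_n$ is an interior minimizer of $V_n(\cdot,W_n)$, so
$$(W_nJ_n)^*W_ne_n=0,\qquad(W_nJ_n)^*W_nJ_n+\epsilon_nH_n\succeq0.$$
The first identity completes (6). It also shows that the range of $W_nJ_n$ is orthogonal to a nonzero vector of $\mathbb R^m$. Hence the kernel of $W_nJ_n$ has codimension at most $m-1$, and $H_n$ is positive semidefinite on it.

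In both cases $\iota_-(H_n)\le m-1$. Since $H_n\to H$, we get $\iota_-(H)\le m-1$, and the reverse Fatou lemma gives the bound. If $\operatorname{rank}H\ge2m-1$, the events $\{\iota_-(H)\le m-1\}$ and $\{\iota_+(H)\le m-1\}$ are disjoint. They have the same probability by Lemma 1. ∎

**Remark 1.** Consider the Wasserstein-type payoff $\langle w,h_n(\alpha)\rangle$ over a symmetric class of scalar critics. Its Nash equilibria are Nash equilibria of (1), so Theorem 1 applies with $m=1$. Here $H_n$ is the generator's Hessian against the optimal critic $w_n$. Its limit has, on average, as many negative as positive eigenvalues. Saddle points like those observed by Berard et al. (2020) thus arise even when the model is correct and the min-max problem is solved exactly.

### 3.2 Complete discriminator

**Existence of consistent Nash equilibrium.** The condition in Theorem 1 is local. A Nash equilibrium must also resist distant generators.

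**Definition 3 (Isolation number).** A subspace $E\subset\mathcal F$ is isolating if $\Pi_Eh(\alpha)\ne0$ for all $\alpha\in\mathcal A\setminus\{\bar\alpha\}$. We write $k$ for the least dimension of an isolating subspace.

The next lemma is a form of Bulinskaya's lemma. Applied to vectors with injective covariance, it shows that $k\le p+1$.

**Lemma 3.** *Let $v_0,\dots,v_p$ be independent centered Gaussian vectors in $\mathcal F$. Almost surely, the functions $\langle v_i,h(\alpha)\rangle$ have no common zero in the part of $\mathcal A$ where all their variances are positive.*

**Proof.** Fix $j$. Take an $\eta$-net, with $O(\eta^{-p})$ points, of the compact set where all the variances are at least $1/j$. If $\max_i\|v_i\|\le j$, a common zero in this set forces all $p+1$ functions to be $O(\eta)$ at some point of the net. This has probability $O(\eta^{-p}\eta^{p+1})$. Let $\eta\to0$ and then $j\to\infty$. ∎

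**Theorem 2.** *If $N$ is round, then*
$$\liminf_{n\to\infty}\pi_n(\mathcal B_m)\ge\mathbb P\big(p-\iota_+(H)+k\le m-1\big).$$
*Moreover, $\pi_n(\mathcal B_m)\to1$ whenever $m\ge p+2$.*

The proof uses the spare outputs as a penalty on the generator that costs the discriminator nothing. Its local step is the argument behind the augmented Lagrangian (Hestenes, 1969).

**Proof.** We show that a Nash equilibrium exists for all large $n$ as soon as some subspace $E$ satisfies
$$\dim E\le m-1,\qquad E\text{ is isolating},\qquad H\succ0\text{ on }\ker(\Pi_EJ).\tag{7}$$

This is enough. Let $S\subset\mathbb R^p$ be spanned by the eigenvectors of $H$ with nonpositive eigenvalues. Let $E$ be the sum of $J(J^*J)^{-1}S$ and an isolating subspace of dimension $k$. Then $\ker(\Pi_EJ)\subset S^\perp$ and $\dim E\le p-\iota_+(H)+k$, so Fatou's lemma gives the first claim. For the second claim, let $E$ be spanned by $p+1$ independent Gaussian vectors with injective covariance. Almost surely $E$ is isolating and $\Pi_EJ$ is injective.

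*The discriminator.* Assume (7), and take $\alpha_n,w_n$ from Lemma 2. If $\epsilon_n=0$, then $(\alpha_n,0)$ is a Nash equilibrium. Otherwise put $R_ny=\langle w_n,y\rangle e_n/\epsilon_n$ and
$$W_ny=\big(\langle w_n,y\rangle,\ \rho\,\Pi_E(y-R_ny)\big)\in\mathbb R\times E,$$
where $\mathbb R\times E$ is embedded isometrically in $\mathbb R^m$.

We have $N^2\ge\langle w_n,\cdot\rangle^2$, with equality on the line $\mathbb Re_n$. Hence $2\langle w_n,y\rangle w_n$ is a subgradient of $N^2$ at $R_ny$. It is orthogonal to $y-R_ny$, so strong convexity gives
$$N(y)^2\ge\langle w_n,y\rangle^2+\rho^2\|y-R_ny\|^2\ge\|W_ny\|^2.$$
Thus $W_n\in\mathcal B_m$. Since $W_ne_n=(\epsilon_n,0)$, it is a best response to $\alpha_n$. From $\rho\|e_n\|\le\epsilon_n$ we also get $\rho\|\Pi_Ey\|\le\sqrt2\,\|W_ny\|$.

*The generator.* For $\alpha\in\mathcal A$, write $t=\alpha-\alpha_n$ and $\Delta=h_n(\alpha)-e_n$. Then
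$$V_n(\alpha,W_n)-\epsilon_n^2\ge2\epsilon_n\langle w_n,\Delta\rangle+\tfrac{\rho^2}2\|\Pi_E\Delta\|^2.\tag{8}$$
By (7) and compactness of the unit sphere, there is $\gamma>0$ such that every $t$ satisfies
$$t^*Ht\ge2\gamma\|t\|^2\qquad\text{or}\qquad\|\Pi_EJt\|\ge2\gamma\|t\|.$$
By (5), Lemma 2 and Taylor's formula, there is $r>0$ such that, for large $n$ and $\|t\|\le r$,
$$|2\langle w_n,\Delta\rangle-t^*Ht|\le\gamma\|t\|^2,\qquad\|\Delta-Jt\|\le\gamma\|t\|.$$
In the first case, both terms on the right of (8) are nonnegative. In the second, their sum is at least $(\rho^2\gamma^2/2-C\epsilon_n)\|t\|^2$.

For $\|t\|>r$, the quantity $\|\Pi_E\Delta\|$ is bounded below for large $n$, because $E$ is isolating and $\Delta\to h(\alpha)$ uniformly. The first term of (8) is $O(\epsilon_n)$. Hence, for large $n$, the point $\alpha_n$ minimizes $V_n(\cdot,W_n)$ on all of $\mathcal A$. ∎

**The threshold at half the number of parameters.** We call the model *exposed* if some $v\in\mathcal F$ satisfies $Q(v)\succ0$ and $\langle v,h(\alpha)\rangle>0$ for all $\alpha\in\mathcal A\setminus\{\bar\alpha\}$. This means that the truth is the unique, nondegenerate best response to some scalar critic.

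Let $m_n$ be the least $m$ for which the game with family $\mathcal B_m$ has a Nash equilibrium, truncated at $p+2$. For round $N$, the truncation is inactive with probability tending to one, by Theorem 2.

**Theorem 3.** *Suppose that $N$ is round and the model is exposed. Then $\iota=\iota_-(H)$ has the same law as $p-\iota$, and*
$$\mathbb P(\iota\le m-2)\le\liminf_n\pi_n(\mathcal B_m)\le\limsup_n\pi_n(\mathcal B_m)\le\mathbb P(\iota\le m-1).$$
*Consequently,*
$$\frac p2+1\le\liminf_n\mathbb E\,m_n\le\limsup_n\mathbb E\,m_n\le\frac p2+2.$$

**Proof.** The line $\mathbb Rv$ is isolating, so $k=1$. The function $\langle v,h\rangle$ has an interior minimum at $\bar\alpha$, so $v\in T^\perp$. By Lemma 1, $H$ is almost surely invertible. Hence $\iota_+(H)=p-\iota$, and this variable has the law of $\iota$.

Theorems 1 and 2 give the first display. Their proofs show that, under (5), $\iota+1\le m_n\le\iota+2$ for all large $n$. Since $m_n$ is bounded and $\mathbb E\iota=p/2$, the second display follows. ∎

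The next proposition, proved in Appendix B, shows that Theorem 3 covers identifiable conditional neural generators of any depth.

**Proposition 1.** *Let $g_\alpha(U,\Xi)=(U,G_\alpha(U)+\Xi)$, where $U$ is bounded, $\Xi$ is an independent standard Gaussian vector, and $G$ is $C^2$ in $(\alpha,u)$. Let $\mathcal A$ be compact with $\bar\alpha$ in its interior. Suppose that*
$$D(\alpha)=\mathbb E\|G_\alpha(U)-G_{\bar\alpha}(U)\|^2$$
*vanishes on $\mathcal A$ only at $\bar\alpha$, and that $\nabla^2D(\bar\alpha)\succ0$. If $\phi$ is the feature map of a Gaussian kernel and $N$ is round, then Assumption 1 holds and the model is exposed.*

### 3.3 Bispectral discriminator

Consider the generator of Zhang (2022),
$$g_\alpha(Z)=\alpha\star Z,\qquad p=d\ge3,$$
now driven by non-Gaussian noise. The entries of $Z$ are i.i.d. with mean zero, variance one, third moment $\mu_3\ne0$ and finite sixth moment. Let $\mathcal A$ be a closed ball centered at zero with $\bar\alpha$ in its interior. Suppose that $\widehat{\bar\alpha}$ does not vanish, and put $\chi=\max|\widehat{\bar\alpha}|/\min|\widehat{\bar\alpha}|$.

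Second moments do not see the phase of the filter. We use the triple correlation, whose Fourier transform is the bispectrum:
$$\phi(x)_{ijl}=\frac1d\sum_{s\in\mathbb Z_d}x(i+s)\,x(j+s)\,x(l+s).$$
The space $\mathcal F$ consists of the symmetric 3-tensors that are invariant under a common shift of their indices. We take $N=\|\cdot\|_F$. The filter is identified up to a shift, and consistency is meant in this sense.

**Theorem 4.** *Let $0<\delta<1/2$, $d\ge128/\delta^2$ and $q=\exp\big(-\delta^6d^2/(24576\,\chi^{12})\big)$.*

1. *If $m\le(\frac12-\delta)d$, then $\limsup_n\pi_n(\mathcal B_m)\le q$.*
2. *If $m\ge(\frac12+\delta)d+4$, then $\liminf_n\pi_n(\mathcal B_m)\ge1-q$.*

*In addition, $\pi_n(\mathcal B_1)\to0$ for every $d\ge3$.*

The number of negative eigenvalues is known to concentrate for the classical Gaussian ensembles (Majumdar et al., 2011). Our Hessian has dependent entries and a zero diagonal, so we use the following lemma, proved in Appendix C.

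**Lemma 4.** *Let $Y=A+B$, where $A$ and $B$ are independent centered Gaussian symmetric $d\times d$ matrices. Suppose that*

- *$\mathbb E\|A\|_F^2\le Ld^2$;*
- *$\mathbb E\|PAP\|_F^2\ge\nu^2-L\nu\sqrt d$ for every orthogonal projector $P$, where $\nu=\operatorname{rank}P$;*
- *$\operatorname{Var}\operatorname{tr}(YM)\le\Lambda\|M\|_F^2$ for every symmetric $M$.*

*If $\delta^2d\ge2L^2$, then*
$$\mathbb P\big(\iota_-(Y)\le(\tfrac12-\delta)d\big)\le\exp\Big(-\frac{\delta^6d^2}{512L\Lambda}\Big).$$

**Proof of Theorem 4.** Write $\alpha=\bar\alpha\star a$, so that the truth is the unit impulse $a=\mathbf e_0$. Shifting $a$ does not change $h_n$. We may therefore restrict the game to the filters with $a(0)=\max_ia(i)$.

View tensors as trilinear forms, and define an invertible map $\Gamma$ on $\mathcal F$ by
$$(\Gamma w)(x,y,z)=w(\bar\alpha\star x,\bar\alpha\star y,\bar\alpha\star z).$$
Its condition number is at most $\chi^3$. With $v=\Gamma w$, independence of the entries of $Z$ gives
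$$\langle w,h\rangle=\mu_3d\,\big(v_{000}-v(a,a,a)\big).\tag{9}$$

*Regularity and isolation.* The three cubic forms
$$\Big(\sum_i a(i)\Big)^3,\qquad\sum_i a(i)\sum_j a(j)^2,\qquad\sum_i a(i)^3$$
are shift invariant. If they all equal one, then $\sum a(i)^2=\sum a(i)^3=1$, which forces $a=\mathbf e_0$ on our domain. By (9), the model is identifiable and $k\le3$.

The gradient of (9) at $\mathbf e_0$ is proportional to $(v_{00i})_i$. These entries can be chosen freely, so $J$ is injective. Moreover, $w\in T^\perp$ if and only if $v$ lies in
$$\mathcal F_0=\{v\in\mathcal F:\ v_{ijl}=0\text{ whenever two indices coincide}\}.$$
For such $w$,
$$Q(w)=-6\mu_3d\,(v_{0ij})_{ij},\qquad\operatorname{Var}\langle w,\phi(X)\rangle=\operatorname{Var}v(Z,Z,Z)=6\|v\|_F^2.\tag{10}$$
This verifies Assumption 1.

*The law of the Hessian.* By (10), the covariance of $\xi$ on $T^\perp$ is invertible, with condition number at most $\chi^6$. That of $\Gamma\xi$ on $\mathcal F_0$ has condition number at most $\chi^{12}$. Let $v$ be a constant multiple of $\Gamma\xi$ whose covariance lies between $6dI$ and $6d\chi^{12}I$, and put $Y=(v_{0ij})_{ij}$.

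Both $\iota_-(H)$ and $\iota_+(H)$ have the law of $\iota_-(Y)$. The matrix $Y$ is almost surely nonzero and has zero trace, so $\iota_-(Y)\ge1$. Theorem 1 gives the claim for $m=1$.

Write $v=v'+v''$ in law, with independent centered Gaussian terms and $\operatorname{Cov}v'=6dI$ on $\mathcal F_0$. Let $A=(v'_{0ij})_{ij}$. It is supported on $\Omega=\{(i,j):0,i,j\text{ distinct}\}$.

On tensors supported on distinct indices, the projector onto $\mathcal F_0$ is the average over the $6d$ combinations of a permutation and a shift. Thus, for $(i,j)\in\Omega$, the covariance $\mathbb EA_{ij}A_{i'j'}$ is the number of occurrences of $(i',j')$ in the list
$$(j,i),\quad(i,j),\quad(-i,j-i),\quad(j-i,-i),\quad(-j,i-j),\quad(i-j,-j).\tag{11}$$
In particular $\mathbb E\|A\|_F^2\le6d^2$. Each entry of (11) defines a bijection of $\mathbb Z_d^2$, so
$$\operatorname{Var}\operatorname{tr}(YM)\le\chi^{12}\operatorname{Var}\operatorname{tr}(AM)\le6\chi^{12}\|M\|_F^2.$$

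For an orthogonal projector $P$ of rank $\nu$,
$$\mathbb E\|PAP\|_F^2=\sum_{(i,j)\in\Omega}\ \sum_{(i',j')\text{ in (11)}}P_{ji'}P_{j'i}.$$
The first entry of (11) contributes $\sum_\Omega P_{ii}P_{jj}\ge\nu^2-3\nu$. For each of the other five entries, one of the maps $(i,j)\mapsto(j,i')$ and $(i,j)\mapsto(j',i)$ is a bijection, and the other is at most $d$-to-one. By Cauchy–Schwarz, each such entry contributes at most $\sqrt d\,\|P\|_F^2=\nu\sqrt d$ in absolute value.

Lemma 4 therefore applies with $L=8$ and $\Lambda=6\chi^{12}$. Claims 1 and 2 follow from Theorems 1 and 2 with $k\le3$. ∎

**Remark 2.** Every discriminator in Theorem 4 is translation invariant. Respecting the symmetry of the generator is therefore not sufficient for a Nash equilibrium in the non-Gaussian case. The convolutional discriminator of Zhang (2022) sees only the power spectrum, which the filter can move in every direction. There $T^\perp=\{0\}$, and the obstruction disappears.

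## 4 Convergence of gradient descent-ascent

We now ask whether gradient descent-ascent (GDA) finds these equilibria. Let $\mathcal F=\mathbb R^M$ with $M>p$, let $N=\|\cdot\|$, and suppose that $\xi$ has an invertible covariance on $T^\perp$. The model of Section 3.3 satisfies these conditions.

For $m\le M$, we impose the normalization $WW^*=I_m$, and write $P=W^*W$. This family has a Nash equilibrium exactly when $\mathcal B_m$ does. Indeed, both have critic norm $N$, and any $W\in\mathcal B_m$ is dominated by a matrix with orthonormal rows whose span contains the rows of $W$.

We use the continuous-time version of Riemannian GDA (see Zhang, 2025) for $V_n/2$, with time $s$ and any fixed ratio $\tau>0$ of learning rates:
$$\dot\alpha=-Dh_n(\alpha)^*Ph_n(\alpha),\qquad\dot W=\tau\,Wh_n(\alpha)h_n(\alpha)^*(I-P).\tag{12}$$
An equilibrium is a stationary point of (12). The initial matrix $W(0)$ is uniformly distributed and independent of the samples, so it need not be close to a best response.

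**Theorem 5.** *The following holds with a probability that tends to one as $n\to\infty$ and then $r\to0$. For every $\alpha(0)$ within distance $r$ of $\bar\alpha$, the solution of (12) converges to an equilibrium $(\alpha_\infty,W_\infty)$.*

1. *If $m\le p$, then $V_n(\alpha_\infty,W_\infty)=0$ and the limit is not a Nash equilibrium. For $m=p$, we have $\alpha_\infty-\bar\alpha=O_{\mathbb P}(n^{-1/2})$. For $m<p$, some initial points give $\|\alpha_\infty-\bar\alpha\|\ge r/2$.*
2. *If $m\ge p+1$, the limit is a consistent Nash equilibrium.*

**Proof.** By Fatou's lemma, it suffices to prove the claims almost surely under (5), for every small enough $r$ and all large $n$. Constants may depend on $\zeta$ and $W(0)$. Part 2 is proved in Appendix D.

For part 1, the residual $\varrho=Wh_n(\alpha)$ satisfies
$$\dot\varrho=-\big(W\,Dh_n\,Dh_n^*\,W^*-\tau\|(I-P)h_n\|^2I_m\big)\varrho.\tag{13}$$
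Almost surely $W(0)J$ has rank $m$. For large $n$, the matrix in parentheses is therefore at least $cI_m$ on a fixed neighborhood of $(\bar\alpha,W(0))$.

The speed of (12) is at most $C\|\varrho\|$. While the trajectory stays in this neighborhood, its length is thus at most $C\|\varrho(0)\|=O(r)+o(1)$. So it never leaves, and it converges to a point with $\varrho=0$. By Lemma 2, $\min_\alpha\|h_n(\alpha)\|>0$ for large $n$. Hence $W_\infty$ is not a best response.

If $m=p$, then $W(0)J$ is invertible, and
$$0=W_\infty h_n(\bar\alpha)+\big(W(0)J+O(r)+o(1)\big)(\alpha_\infty-\bar\alpha)$$
gives the rate. If $m<p$, choose $\alpha(0)-\bar\alpha$ of norm $r$ in the kernel of $W(0)J$. The trajectory then has length $O(r^2)+o(1)\le r/2$. ∎

**Remark 3.** Equation (13) explains why non-Nash equilibria can attract. Near a consistent generator, the discriminator amplifies the residual at a rate of order $\tau/n$. When $m\le p$, the generator removes it at a rate of order one. When $m>p$, there is a direction of the residual that the generator cannot remove, and the discriminator improves on a time scale of order $n/\tau$. This resembles the slow instability that Zhang (2022) observed for the complex discriminator.

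## 5 Conclusion

The balance between the two players of a finite-sample moment-matching GAN involves two thresholds. For exposed models with a round critic norm, and for non-Gaussian stationary linear processes with bispectral features, Nash equilibria appear at about $p/2$ outputs. GDA from a random orthonormal discriminator reaches them only from $p+1$ outputs on. At exactly $p$ outputs, it converges to a consistent non-Nash equilibrium.

The results assume an identifiable generator, and they let $n$ grow with $p$ fixed. Theorem 1 holds for every architecture, but the converse needs a round norm and the discriminators of its complete family. A network of fixed size need not contain them. Theorem 5 concerns continuous time and is local in the generator. The case where $p$ grows with $n$, and the effect of stochastic gradients, remain open.

## Appendix A. Proof of Lemma 1

Let $\mathcal N$ be the orthogonal complement of $T^\perp\cap\ker Q$ in $T^\perp$. It is finite dimensional, $Q$ is injective on it, and $Q(w)=Q(\Pi_{\mathcal N}w)$ for $w\in T^\perp$. If $\mathcal N=\{0\}$, there is nothing to prove.

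By Assumption 1, $\operatorname{Cov}\xi\succeq c\,\Pi_{\mathcal N}$. So we can write $\xi=\xi_0+\xi_1$ in law, where $\xi_0$ is a nondegenerate Gaussian vector in $\mathcal N$, independent of $\xi_1$. We condition on $\xi_1$.

The convex function $x\mapsto\sigma(x+\xi_1)$ on $\mathcal N$ is almost surely differentiable at $\xi_0$. For any maximizer $w$, the vector $\Pi_{\mathcal N}w$ is a subgradient there, so it equals the gradient. Hence $H$ is well defined. Since $K=-K$, replacing $\xi$ by $-\xi$ replaces $H$ by $-H$.

Now suppose that $N$ is round. By (2), for $y\in T^\perp$,
$$\sigma(y)^2-\rho^2\|y\|^2=\inf_{s\in T}\big[N(y+s)^2-\rho^2\|y+s\|^2+\rho^2\|s\|^2\big].$$
The bracket is jointly convex in $(y,s)$, so the left side is convex. Thus $\Phi(x)=\sigma(x+\xi_1)^2/2$ is strongly convex on $\mathcal N$. At points of differentiability,
$$\|\nabla\Phi(x)-\nabla\Phi(x')\|\ge\rho^2\|x-x'\|.$$
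The inverse of $\nabla\Phi$ is therefore Lipschitz, and preimages of null sets under $\nabla\Phi$ are null.

By hypothesis, $\det Q$ is a nonzero polynomial on $\mathcal N$, so its zero set is null. It follows that $Q(\nabla\Phi(\xi_0))=\sigma(\xi)H$ is almost surely invertible. ∎

## Appendix B. Proof of Proposition 1

The Gaussian feature map has bounded derivatives of all orders, which gives the first part of Assumption 1. We identify $\mathcal F$ with the reproducing kernel Hilbert space of the kernel. It is dense in $L^2$ of any probability measure on $\mathbb R^d$ (Steinwart and Christmann, 2008, Theorem 4.63).

Put $\Delta_\alpha=G_\alpha(U)-G_{\bar\alpha}(U)$. The likelihood ratio of the model, evaluated at $X=g_{\bar\alpha}(U,\Xi)$, is
$$\ell_\alpha=\exp\big(\langle\Xi,\Delta_\alpha\rangle-\|\Delta_\alpha\|^2/2\big).$$
The map $\alpha\mapsto\ell_\alpha$ is $C^2$ into $L^2$, and its derivatives have mean zero. Define
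$$\mathcal R\psi(\alpha)=\mathbb E[\psi(X)(1-\ell_\alpha)].$$
The operator $\mathcal R$ is continuous from $L^2$ to $C^2$, and $\mathcal Rw=\langle w,h\rangle$ for $w\in\mathcal F$. The Cauchy–Schwarz inequality gives the third part of Assumption 1.

If $Jt=0$, the score $\langle\Xi,\partial_tG_{\bar\alpha}(U)\rangle$ is orthogonal to a dense set, so it vanishes. Then $t^*\nabla^2D(\bar\alpha)t=2\mathbb E\|\partial_tG_{\bar\alpha}(U)\|^2=0$, and $t=0$. Thus $J$ is injective.

Let $\psi(u,y)=-\|y-G_{\bar\alpha}(u)\|^2$, for which $\mathcal R\psi=D$. Choose $w_j\in\mathcal F$ converging to $\psi$ in $L^2$. Then $\langle w_j,h\rangle\to D$ in $C^2$. In particular $J^*w_j\to0$, so $\Pi_Tw_j\to0$ in $\mathcal F$.

With $v_j=\Pi_{T^\perp}w_j$, the functions $\langle v_j,h\rangle$ still converge to $D$ in $C^2$. They vanish at $\bar\alpha$ together with their gradients. For large $j$, they have a positive definite Hessian near $\bar\alpha$ and are positive on $\mathcal A\setminus\{\bar\alpha\}$. So the model is exposed. Since $N\ge\rho\|\cdot\|$, the second part of Assumption 1 holds as well. ∎

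## Appendix C. Proof of Lemma 4

We first bound the number of small eigenvalues. The integration by parts is a finite-dimensional form of the conjugate relation of Voiculescu (1998).

Put $\eta=\delta^2\sqrt d/(8\sqrt L)$. Let $P$ be the spectral projector of $Y$ on $[-\eta,\eta]$, and let $\nu$ be its rank. Choose a smooth nondecreasing function $F$ with compactly supported derivative, such that $F(x)=x$ on $[-\eta,\eta]$ and $|F|\le2\eta$.

Write $A=\sum_j\gamma_jA_j$, with independent standard Gaussian variables $\gamma_j$ and deterministic symmetric matrices $A_j$. Let $(\lambda_a,z_a)$ be the eigenpairs of $Y$. Gaussian integration by parts and the formula for the derivative of a matrix function give
$$\mathbb E\operatorname{tr}(AF(Y))=\mathbb E\sum_{j,a,b}\frac{F(\lambda_a)-F(\lambda_b)}{\lambda_a-\lambda_b}\,\langle z_a,A_jz_b\rangle^2,$$
where the quotient is $F'(\lambda_a)$ if $\lambda_a=\lambda_b$.

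All the quotients are nonnegative, and they equal one when both eigenvalues lie in $[-\eta,\eta]$. The second hypothesis is a lower bound on $\sum_j\|PA_jP\|_F^2$ for every projector, so it applies to our random $P$. Hence
$$\mathbb E\big(\nu^2-L\nu\sqrt d\big)\le\mathbb E\operatorname{tr}(AF(Y))\le2\eta\sqrt d\;\mathbb E\|A\|_F\le2\eta\sqrt L\,d^{3/2}.$$
Using $L\nu\sqrt d\le(\nu^2+L^2d)/2$, we obtain
$$\mathbb E\nu^2\le\delta^2d^2/2+L^2d\le\delta^2d^2.$$

We conclude by concentration, as in Guionnet and Zeitouni (2000). Let $G$ equal one on $(-\infty,-\eta]$, equal zero on $[0,\infty)$, and be linear in between. Then $\iota_-(Y)\ge\operatorname{tr}G(Y)$. Since $Y$ has a symmetric law,
$$\mathbb E\operatorname{tr}G(Y)\ge(d-\mathbb E\nu)/2\ge(1-\delta)d/2.$$

By the Hoffman–Wielandt inequality, $\operatorname{tr}G$ is $(\sqrt d/\eta)$-Lipschitz for the Frobenius norm. By the third hypothesis, $Y$ is the image of a standard Gaussian vector under a linear map of norm at most $\sqrt\Lambda$. Gaussian concentration gives
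$$\mathbb P\Big(\operatorname{tr}G(Y)\le\mathbb E\operatorname{tr}G(Y)-\frac{\delta d}2\Big)\le\exp\Big(-\frac{\delta^2d\,\eta^2}{8\Lambda}\Big)=\exp\Big(-\frac{\delta^6d^2}{512L\Lambda}\Big).\qquad∎$$

## Appendix D. Proof of Theorem 5, part 2

We use the notation of Lemma 2 and write $\epsilon=\epsilon_n$. For large $n$ we have $\epsilon>0$, $J_n^*e_n=0$ and
$$u_n:=e_n/\epsilon\to u:=\xi/\|\xi\|.$$
Define $\mathcal V(P,z)=Pzz^*(I-P)+(I-P)zz^*P$. Then (12) gives $\dot P=\tau\mathcal V(P,h_n(\alpha))$. We compare this equation with a reduced flow in which the generator responds instantly, following the classical method of singular perturbations.

**Step 1: the reduced flow.** Let $\mathcal L=T\oplus\mathbb Ru$. Let $\mathcal O$ be the open set of rank-$m$ orthogonal projectors that are injective on $\mathcal L$. Since $m\ge p+1$, almost surely $P(0)\in\mathcal O$. For $P\in\mathcal O$, put
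$$x(P)=-(J^*PJ)^{-1}J^*Pu,\qquad z(P)=u+Jx(P),$$
so that $J^*Pz(P)=0$. The reduced flow is
$$\frac{dP}{d\theta}=\mathcal V(P,z(P)).\tag{14}$$

Let the columns of $U$ be an orthonormal basis of $\mathcal L$, and put $S=U^*PU\preceq I$. Since $z=z(P)$ lies in $\mathcal L$, we have $US^{-1}U^*Pz=z$. Therefore
$$\frac d{d\theta}\log\det S=2\big\langle(I-P)z,\ US^{-1}U^*Pz\big\rangle=2\|(I-P)z\|^2.$$
Each trajectory thus stays in a compact subset of $\mathcal O$. By LaSalle's principle, it approaches the set where $Pz=z$. On this set $J^*z=0$, so $x(P)=0$ and $Pu=u$. The trajectory therefore approaches the manifold of stationary points
$$\mathcal Z=\{P\in\mathcal O:Pu=u\}.$$

Near $\mathcal Z$, the distance to $\mathcal Z$ is comparable to $\|y\|$, where $y=(I-P)u$. Since $x(P)=(J^*PJ)^{-1}J^*y$, we have $\langle y,z\rangle\ge\|y\|^2$. For small $y$, it follows that
$$\frac12\frac d{d\theta}\|y\|^2=-\big(1-\langle y,z\rangle\big)\langle y,z\rangle\le-\frac12\|y\|^2.$$
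So $\mathcal Z$ attracts exponentially. The speed of (14) is $O(\|y\|)$, and the trajectory from $P$ converges to a point $\Psi(P)\in\mathcal Z$.

**Step 2: the limit is isolating.** We use the following standard result (Fenichel, 1979; Falconer, 1983). Suppose that a smooth vector field vanishes on a smooth submanifold of codimension $j$, and that its linearization has $j$ eigenvalues with negative real part at each point of the submanifold. Then the map sending a point to the limit of its trajectory is $C^1$ near the submanifold.

By Step 1, this applies to $\Psi$. Since $\Psi$ is the identity on $\mathcal Z$, it is a submersion onto $\mathcal Z$ near $\mathcal Z$. Since it is invariant under the flow, it is a submersion on all of $\mathcal O$. Given $\xi$, the law of $P_*=\Psi(P(0))$ is therefore absolutely continuous with respect to the uniform measure on $\mathcal Z$.

That measure is the law of the projector onto the span of $\xi$ and $m-1\ge p$ independent standard Gaussian vectors. By Lemma 3 and Fubini's theorem, almost surely $P_*h(\alpha)\ne0$ whenever $h(\alpha)\notin T$. Also, $P_*$ is injective on $T$. Hence the range of $P_*$ is isolating.

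**Step 3: GDA follows the reduced flow.** Choose $\kappa>0$ such that $\|Pv\|\ge2\kappa\|v\|$ for all $v\in\mathcal L$, along the reduced trajectory from $P(0)$. Let $(\alpha,P)$ now denote the solution of (12), and put $t=\alpha-\alpha_n$.

We work up to the first time at which $\|t\|\le3r$ fails, or $\|Pv\|\ge\kappa\|v\|$ fails on $\mathcal L$. The estimates in Steps 3 and 4 keep $\|t\|<3r$, and keep $P$ arbitrarily close to the reduced trajectory. They therefore show that this time is infinite.

We have $h_n(\alpha)=\epsilon u_n+J_nt+O(\|t\|^2)$. For small $r$ and large $n$,
$$\frac12\frac d{ds}\|t\|^2=-\|PJ_nt\|^2+O\big(\|t\|^3+\epsilon\|t\|\big)\le-c\|t\|^2+C\epsilon\|t\|.$$
Hence
$$\|t(s)\|\le2re^{-cs}+C\epsilon,\qquad\|\dot P\|\le C(r^2e^{-2cs}+\epsilon^2).$$
Put $s_0=c^{-1}\log(1/\epsilon)$. Up to time $2s_0$, the projector moves by $O(r^2)+o(1)$.

After time $s_0$, the vector $t/\epsilon$ is bounded, and
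$$\frac d{ds}\Big(\frac t\epsilon-x(P)\Big)=-J^*PJ\Big(\frac t\epsilon-x(P)\Big)+o(1).$$
Here and below, $o(1)$ refers to $n\to\infty$ and is uniform in time. It follows that
$$t/\epsilon=x(P)+o(1),\qquad h_n(\alpha)/\epsilon=z(P)+o(1)\qquad\text{for }s\ge2s_0.\tag{15}$$

In the time variable $\theta=\tau\epsilon^2(s-2s_0)$, the projector thus solves (14) up to an error $o(1)$. By Grönwall's lemma, it stays within $O(r^2)+o(1)$ of the reduced trajectory on any fixed interval $[0,\theta_1]$.

**Step 4: convergence.** Now let $y=(I-P)u_n$, and define
$$\mathcal D=\|t\|^2+\|y\|^2/\tau,\qquad\mathcal G=\|t\|^2+\epsilon^2\|y\|^2.$$
Note that $\mathcal G\ge c\epsilon^2\mathcal D$. Fix a small $\delta>0$. By Steps 1 and 3, we can choose $\theta_1$, then $r$, then $n$, so that $\|P-P_*\|\le\delta$ and $\tau\mathcal D<\delta^2$ at $\theta=\theta_1$.

As long as $\|y\|\le\delta$, (15) gives $\|t\|\le C\delta\epsilon$. Using $J_n^*u_n=0$, we get
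$$\frac12\frac d{ds}\|t\|^2=-\|PJ_nt\|^2+\epsilon\langle y,J_nt\rangle+O(\epsilon)\,\mathcal G,$$
$$\frac1{2\tau}\frac d{ds}\|y\|^2=-\langle u_n,Ph_n\rangle\langle y,h_n\rangle=-\epsilon^2\|y\|^2-\epsilon\langle y,J_nt\rangle+O(\delta)\,\mathcal G.$$
The cross terms cancel, so $\dot{\mathcal D}\le-c\,\mathcal G$. The bound $\|y\|\le\delta$ therefore persists, and $\mathcal D\to0$.

Moreover, as long as $\mathcal D>0$,
$$\|\dot W\|\le\tau\|h_n\|\,\|(I-P)h_n\|\le C\epsilon\sqrt{\mathcal G}\le C\frac{\mathcal G}{\sqrt{\mathcal D}}\le-C\frac d{ds}\sqrt{\mathcal D}.$$
The remaining path of $W$ has length at most $C\delta$, with $C$ independent of $\delta$ and $n$. Hence GDA converges, with
$$\alpha_\infty=\alpha_n,\qquad P_\infty e_n=e_n,\qquad\|P_\infty-P_*\|\le C\delta.$$

**Step 5: the limit is a Nash equilibrium.** Since $P_\infty e_n=e_n$, the discriminator $W_\infty$ is a best response to $\alpha_n$.

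For $\alpha\in\mathcal A$, put $\Delta=h_n(\alpha)-e_n$. For small $\delta$ and large $n$, we have $\|P_\infty\Delta\|\ge c\|\alpha-\alpha_n\|$ on $\mathcal A$. Near $\bar\alpha$, this holds because $P_*J$ is injective. Away from $\bar\alpha$, it holds by Step 2 and compactness.

Since $J_n^*e_n=0$, we conclude that, for large $n$,
$$V_n(\alpha,W_\infty)-V_n(\alpha_n,W_\infty)=2\langle e_n,\Delta\rangle+\|P_\infty\Delta\|^2\ge(c^2-C\epsilon)\|\alpha-\alpha_n\|^2\ge0.$$
So $(\alpha_n,W_\infty)$ is a Nash equilibrium, and it is consistent by Lemma 2. ∎
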